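\documentclass{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corol}{Corollary}[section]
\newtheorem{problem}{Problem}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Q{\mathbb{Q}}
\def\E{\mathbb{E}}
\def\HH{\mathbb{H}}
\def\cR{\mathcal{R}}
\def\cP{\mathcal{P}}
\def\M{\mathbf{M}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Sing}{Sing}

\title[Natural boundaries for the SQF policy]{Analytic continuation for the ``Shortest Queue First'' service policy: examples with a natural boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For two stable queues with Poisson arrival rates $\lambda_j$ and exponential service rates $\mu_j$, Guillemin and Simonian expressed the stationary workload transform under the \textit{Shortest Queue First} policy through the solution $\M$ of a functional equation. We exhibit limits to the analytic continuation of that solution. Its real singularities are isolated when $\lambda_1\mu_1=\lambda_2\mu_2$, and uncountably many in every other case. In an explicit parameter region, and under an algebraic independence condition which holds almost everywhere, a whole real half-line is a natural boundary of $\M$ and of the Laplace transform of each workload. When $\mu_1=\mu_2$, this covers almost every pair of arrival rates with total load between $(1+\sqrt5)/4$ and $1$.
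\end{abstract}

\maketitle

\section{Introduction}

Two parallel queues $\sharp1$ and $\sharp2$, with workloads $U_1$ and $U_2$, share a server of unit speed. Under the \textit{Shortest Queue First} (SQF) policy, the server always works on the non-empty queue with the smaller workload. Jobs join queue $\sharp j$ according to a Poisson process with rate $\lambda_j$, and their sizes are exponential with parameter $\mu_j$.

Guillemin and Simonian solved this model for identical queues in [\textbf{Gui13a}] and in general in [\textbf{Gui13b}]. They reduce the stationary Laplace transform of $(U_1,U_2)$ to a vector function $\M=(M_1,M_2)$ satisfying
$$
\M=Q_1\cdot\M\circ h_1+Q_2\cdot\M\circ h_2+\mathbf L
$$
with algebraic data, and expand $\M$ as a series over the semi-group generated by $h_1$ and $h_2$. They then continue $\M$ to a half-plane, which yields the workload tails. Their conclusion announces a continuation to a larger domain, and suggests studying it through the dynamics of the semi-group. This raises the following
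\begin{problem}
How far can $\M$ and the workload transforms be continued analytically?
\end{problem}

These functions meet no obstacle off the real axis, so the question is whether that axis can be crossed. We prove that
\begin{itemize}
\item if $\lambda_1\mu_1=\lambda_2\mu_2$, then $\M$ can be continued across the axis except at isolated points. For all other stable parameters it has uncountably many real singularities (Theorem \ref{Dicho});
\item in the region defined by conditions \textbf{H.1}--\textbf{H.2} of Section \ref{NB}, and for generic parameters, a half-line $]-\infty,-R]$ is a \textbf{natural boundary} of $M_1$, $M_2$, $\E(e^{-sU_1})$ and $\E(e^{-sU_2})$. None of these functions extends meromorphically across any sub-interval of it (Theorem \ref{Main}).
\end{itemize}
Here ``generic'' is an algebraic independence condition. Up to the numbering of the queues, the region contains all asymmetric systems with $\mu_1=\mu_2$ and load at least $(1+\sqrt5)/4\approx0.809$. It also contains the case where queue $\sharp1$ has light enough traffic and $\mu_1\ge\mu_2$.

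The situation differs for the Join the Shortest Queue policy, whose generating functions are meromorphic in the plane [\textbf{Kin61}], [\textbf{Coh98}]. Series over commuting maps, for other queues, are treated in [\textbf{Ada22}]. For walks in the quadrant, orbits of poles were used to disprove holonomy in [\textbf{Mis09}] and [\textbf{Kur12}]. In the latter work, the poles of all branches taken together are dense on some curves, but they do not obstruct meromorphic continuation. For reflected Brownian motion, the known negative results concern differential transcendence [\textbf{Fra26}], which does not obstruct continuation either, as the Gamma function shows. In our examples, the singularities of a single branch fill a half-line. We know of no earlier natural boundary for the SQF policy.

The mechanism is as follows. Near $-\infty$, the maps $h_1$ and $h_2$ are close to translations to the right. When $\lambda_1\mu_1<\lambda_2\mu_2$, the map $h_1$ also has a real pole, and it sends a short interval next to that pole back towards $-\infty$. As $h_1$ and $h_2$ do not quite commute, we can steer any point far to the left into that interval. The preimages of a single pole of $\M$ are therefore dense in a half-line. The main difficulty is to show that their contributions do not cancel. This needs a contraction estimate on the real axis, and a proof that no point reaches the pole in two different ways.

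Section \ref{GR} recalls the functional equations and describes $h_1$, $h_2$ up to the real axis. The size of the singular set is determined in Section \ref{SS}, and the natural boundary is constructed in Section \ref{NB}. Three technical proofs are given in the Appendix.

\section{General results}
\label{GR}

\subsection{Main assumptions}

The four rates are positive. We set $\lambda=\lambda_1+\lambda_2$ and $\varrho_j=\lambda_j/\mu_j$, and assume throughout that $\varrho=\varrho_1+\varrho_2<1$. The total workload is that of an $M/G/1$ queue. The abscissa of convergence of its transform is the root $\sigma_0\in\,]-\min(\mu_1,\mu_2),0[$ of
$$
\frac{\lambda_1}{\mu_1+\sigma_0}+\frac{\lambda_2}{\mu_2+\sigma_0}=1.
$$

Let $\HH$ be the upper half-plane and $\overline\HH$ its closure in the Riemann sphere. For $f$ analytic in $\HH$, let $\Sing(f)$ be the closed set of real points near which $f$ has no analytic extension. We call a real point $y$ \textit{polar} for $f$ if $\Im(x)f(x)$ does not tend to $0$ as $x\to y$ in $\HH$. If polar points are dense in an interval, that interval is a natural boundary of $f$.

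\subsection{Functional equations}

We use the notation
$$
a=\lambda_1\mu_1,\quad b=\lambda_2\mu_2,\quad c_j=\lambda+\mu_j,\qquad
u=s_1+\mu_1,\quad v=s_2+\mu_2,\quad x=u+v,
$$
and say that the point $(u,v)$ lies \textit{over} $x$. The kernels of [\textbf{Gui13b}] then read
$$
K_1=u+\frac au+\frac bv-c_1,\qquad K_2=v+\frac au+\frac bv-c_2 .
$$
Their difference is $d=K_2-K_1=s_2-s_1=v-u+c_1-c_2$.

Let $F=\E(e^{-s_1U_1-s_2U_2})$. Denote by $F_1$, $F_2$, $G_1$, $G_2$ the contributions to $F$ of the events $0<U_1<U_2$, $0<U_2<U_1$, $0=U_2<U_1$ and $0=U_1<U_2$, respectively. With $2z=s_1+s_2$, put
\begin{equation}
M_1=\E\big[e^{-2zU_2-\mu_1(U_2-U_1)};\,U_1<U_2\big],
\label{defM}
\end{equation}
and define $M_2$ by exchanging the indices. We regard $G_1$, $G_2$ and $\M$ as functions of $u$, $v$ and $x$, respectively. These affine changes of variable affect none of our results.

\begin{prop}[{[\textbf{Gui13a}], Propositions 3.1 and 3.3}]
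For $\Re(s_1),\Re(s_2)>0$,
\begin{equation}
K_1F_1+K_2G_2=J_2+H,\qquad K_2F_2+K_1G_1=J_1-H .
\label{GS}
\end{equation}
Here $H=aM_1(x)/u-bM_2(x)/v$, $J_1=\psi_1-(1-\varrho)a/u$ and $J_2=\psi_2-(1-\varrho)b/v$, for some constants $\psi_1$, $\psi_2$.
\end{prop}

In particular,
\begin{equation}
F=1-\varrho+\frac{J_2+H-dG_2}{K_1}+\frac{J_1-H+dG_1}{K_2}.
\label{joint}
\end{equation}
Let $\cR_j$ be the cubic $K_j=0$ in $(\C^*)^2$. Set $\omega=uvd$, $\chi_1=uvJ_2$, $\chi_2=-uvJ_1$ and
$$
\ell_x(u)=uvH=a(x-u)M_1(x)-buM_2(x).
$$
For fixed $x$, the function $\ell_x$ is affine, and so is determined by its values at any two points over $x$. Since $F_j$ converges when $s_{3-j}$ and $s_1+s_2$ have positive real parts, (\ref{GS}) gives in that range
\begin{equation}
\omega\,G_{3-j}=\ell_x(u)+\chi_j\qquad\text{on }\cR_j .
\label{curve}
\end{equation}

When $s_1=s_2=s$, both kernels equal $s(1-\lambda_1/u-\lambda_2/v)$. The zeros of $d$ on either cubic are therefore real and simple. They are
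$$
O=(\mu_1,\mu_2),\qquad P_*=(u_*,v_*)=(\mu_1+\sigma_0,\mu_2+\sigma_0)
$$
and, if $\mu_1\neq\mu_2$, a third point with $uv<0$. We write $x_*=u_*+v_*$.

\subsection{Properties of cubics}

The cubics carry the involutions $\iota_1(u,v)=(a/u,v)$ and $\iota_2(u,v)=(u,b/v)$. A point of $\cR_1$ is called \textit{inner} if $|u|<\sqrt a$ and \textit{outer} if $|u|>\sqrt a$. On $\cR_2$, we compare $|v|$ with $\sqrt b$ instead. Put
$$
\delta_1=\sqrt{c_1^2-4a},\quad\delta_2=\sqrt{c_2^2-4b},\quad e_1=bc_1/\delta_1^2,\quad e_2=ac_2/\delta_2^2 .
$$
The next lemma is stated for $\cR_1$. Exchanging the queues gives the objects $P_2=(u_2,v_2)$, $h_2$, $\eta_2$, $\eta_2'$ and $N_2$ attached to $\cR_2$. The inversion argument is familiar from free convolution [\textbf{Bia97}].

\begin{lemma}
\label{Cubics}
\textbf{a)} Over each $x\in\HH$ there is a unique inner point $P_1(x)=(u_1,v_1)$ of $\cR_1$ with $v_1\in\HH$. It is analytic in $x$, continuous up to $\R$, and $\Im(u_1)<0$. Define $h_1$ by requiring that $\iota_1P_1(x)$ lie over $h_1(x)$. Then $\Im h_1(x)>\Im(x)$, the map $h_1$ is continuous from $\overline\HH$ to itself, and it is meromorphic at infinity with
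\begin{equation}
h_1(x)=x+\delta_1-\delta_1e_1/x+O(x^{-2}).
\label{hinf}
\end{equation}

\textbf{b)} There are numbers $0\le\eta_1<\eta_1'$ such that $v_1$ and $h_1$ map $]\eta_1,\eta_1'[$ into $\HH$, while $P_1(x)$ is real for all other real $x$. Off $[\eta_1,\eta_1']$, the function $v_1$ is analytic with $v_1'>0$. A real point $P_1(x)\ne(0,0)$ satisfies
\begin{equation}
a/u_1^2\ge1+b/v_1^2 ,
\label{slope}
\end{equation}
with equality exactly for $x=\eta_1,\eta_1'$, where the line $u+v=x$ is tangent to $\cR_1$. Conversely, every real inner point satisfying (\ref{slope}) is of the form $P_1(x)$.

\textbf{c)} If $v_1(x)<0$, then $h_1(x)\ge x+\delta_1$. On $[\eta_1',\infty[$, both coordinates of $P_1$ are positive and $h_1(x)-x$ has a positive lower bound.

\textbf{d)} Over each real $y$ there is a unique real outer point $N_1(y)$ of $\cR_1$ with $v<0$. It is analytic in $y$, with $\mathrm dv/\mathrm dy>0$ and $u>\mu_1$.
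\end{lemma}

\begin{proof}
Off the segment $Z=[b/(c_1+2\sqrt a),b/(c_1-2\sqrt a)]$, the equation $u+a/u=c_1-b/v$ has an inner root $u^-(v)$ and an outer root $u^+(v)=a/u^-(v)$. Put $X^\pm(v)=v+u^\pm(v)$. For $v\in\HH$ we have $\Im(u^-)<0<\Im(u^+)$. As $u^-$ is bounded, it follows that
$$
u^-(v)=u^-(\infty)+\int_Z\frac{\nu(\mathrm d\xi)}{v-\xi}
$$
for a positive measure $\nu$.

\textbf{a)} The map $v\mapsto x-u^-(v)$ sends $\HH$ into a compact subset of $\HH$. It thus has a unique fixed point $v_1(x)$, which is attracting and hence analytic in $x$. Being algebraic and locally bounded, $v_1$ is continuous up to $\R$. The other assertions follow from $h_1(x)-x=u^+-u^-=\sqrt{(c_1-b/v_1)^2-4a}$.

\textbf{b)} On $\R\setminus Z$ we have
$$
(X^-)'(v)=1-\int_Z\frac{\nu(\mathrm d\xi)}{(v-\xi)^2}=1-\frac{b/v^2}{a/(u^-)^2-1}.
$$
On either side of $Z$, this falls monotonically from $1$ to $-\infty$ as $v$ approaches $Z$. So $X^-$ has a maximum $\eta_1\ge X^-(0)=0$ to the left of $Z$, and a minimum $\eta_1'$ to the right. Where $(X^-)'>0$, the local inverse of $X^-$ preserves $\HH$ and therefore equals $v_1$. Conversely, $\Im X^-(v)>0$ means that $\int|v-\xi|^{-2}\nu(\mathrm d\xi)<1$. A real boundary value $v_1(x)$ is not interior to $Z$, where $u^-$ is not real, and by Fatou's lemma it satisfies $(X^-)'\ge0$. Finally, $\eta_1<\eta_1'$ because $v_1$ is single-valued.

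\textbf{c)} This follows from the formula for $h_1(x)-x$, since $u^\pm>0$ both for $v<0$ and to the right of $Z$.

\textbf{d)} The function $X^+$ maps $]-\infty,0[$ onto $\R$ with positive derivative. There $u^++a/u^+>c_1>\mu_1+a/\mu_1$, so that $u^+>\mu_1$.
\end{proof}

The comparison of $a$ with $b$ enters through the value $(X^-)'(0)=1-a/b$. If $a=b$, then $\eta_1=\eta_2=0$, and $v_1$, $u_2$ are negative on $]-\infty,0[$.

Suppose now that $a<b$. Then $\eta_1,\eta_2>0$, the function $u_2$ is negative on $]-\infty,\eta_2]$, and $v_1(x)$ has the sign of $x$ on $]-\infty,\eta_1]$. Hence $h_2$ has no finite pole, whereas $h_1$ has exactly one:
\begin{equation}
h_1(x)\sim-(b-a)/x\qquad\text{as }x\to0 .
\label{pole}
\end{equation}
Let $g_1$ be the inverse of $h_1:\,]-\infty,0[\,\to\R$, and $g_2$ the inverse of $h_2$ on $]-\infty,\eta_2[$. Then $\iota_jP_j(g_j(y))=N_j(y)$ and $g_j(y)\le y-\delta_j$. Since $0<g_j'\le1$ and $g_j'(y)=1+O(y^{-2})$, there is $\gamma>0$ such that
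\begin{equation}
\gamma\le g'\le1\ \text{ on }]-\infty,\eta_2],\quad\text{for every composition $g$ of $g_1$ and $g_2$.}
\label{dist}
\end{equation}

\subsection{Continuation to the upper half-plane}

Put $f_1=G_2\circ v_1$ and $f_2=G_1\circ u_2$. Let $(u,v)=\iota_jP_j(x)$ and $y=h_j(x)$. We apply (\ref{curve}) at $(u,v)$, and interpolate $\ell_y$ between $P_1(y)$ and $P_2(y)$. For $\Re(x)$ large, this gives the equation of [\textbf{Gui13b}] in the form
\begin{equation}
f_j=A_{j1}\,f_1\circ h_j+A_{j2}\,f_2\circ h_j+B_j,\qquad j=1,2.
\label{rec}
\end{equation}
With $u_k$ and $P_k$ evaluated at $y$, and $L_k=(u-u_{3-k})/(u_k-u_{3-k})$, the coefficients are
\begin{equation}
A_{jk}=L_k\frac{\omega(P_k)}{\omega(u,v)},\qquad
B_j=\frac{\chi_j(u,v)-L_1\chi_1(P_1)-L_2\chi_2(P_2)}{\omega(u,v)} .
\label{coef}
\end{equation}

\begin{lemma}
\label{Half}
Every orbit of $h_1$, $h_2$ in $\HH$ has real part tending to $+\infty$. The functions $f_j$, $M_j$, $G_j$ and $\E(e^{-sU_j})$ extend analytically to $\HH$, and (\ref{curve}) remains valid at $P_j(x)$ and at all outer points with $s_{3-j}\in\HH$.
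\end{lemma}

\begin{proof}
Fix $\xi>0$. On $\Im(x)\ge\xi$, the increments $h_j(x)-x$ are bounded and have positive imaginary part. Outside a large disc, their real part exceeds $\delta_j/2$. Inside it, their imaginary part is bounded below, so an orbit visits the disc a bounded number of times. Hence $n$ steps increase the real part by at least $n\min(\delta_1,\delta_2)/2-O(1)$.

The coefficients (\ref{coef}) are analytic in $\HH$, because $\Im(u_1)<0<\Im(u_2)$ and the zeros of $d$ are real. Iterating (\ref{rec}) therefore extends $f_1$ and $f_2$. Interpolation then extends $\M$, equation (\ref{curve}) at outer points extends $G_1$ and $G_2$, and (\ref{joint}) extends the marginal transforms.
\end{proof}

\section{Size of the singular set}
\label{SS}

Each $M_j$ is the Laplace transform of a positive measure. Let $x_c$ be the larger of the two abscissae of convergence. It is finite by (\ref{defM}), since otherwise $\max(U_1,U_2)$ would have all exponential moments. We need the following variant of Pringsheim's theorem.

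\begin{lemma}[see Appendix \ref{APring}]
\label{Pring}
If $p_1$, $p_2$ are real analytic and positive near $x_c$, then $x_c\in\Sing(p_1M_1+p_2M_2)$.
\end{lemma}

\begin{theorem}
\label{Dicho}
\textbf{a)} If $\lambda_1\mu_1=\lambda_2\mu_2$, then $\Sing(\M)$ has no finite accumulation point, and $\Sing(G_1)$, $\Sing(G_2)$ are countable.

\textbf{b)} If $\lambda_1\mu_1\ne\lambda_2\mu_2$, each of these three sets has uncountably many points in every half-line $]-\infty,-R]$.
\end{theorem}

\begin{proof}
Let $\Sigma$ be the singular set of $x\mapsto\ell_x$. It differs from $\Sing(\M)$ by at most the point $0$.

\textbf{a)} By (\ref{rec}), the set $\Sigma$ is contained in $h_1^{-1}(\Sigma)\cup h_2^{-1}(\Sigma)$, up to finitely many points. By Lemma \ref{Cubics}.c there is $\delta>0$ such that, for real $x\neq0$, the value $h_j(x)$ is either non-real or at least $x+\delta$. Now $\Sigma$ is bounded above and each $h_j$ is finite-to-one. By induction, $\Sigma$ is thus finite in every half-line $[y,\infty[$. The assertion on $G_1$, $G_2$ follows from (\ref{curve}) at outer points.

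\textbf{b)} We may assume $a<b$. Lemma \ref{Cubics}.d gives $\eta_2<v_2(\eta_2)<b/\mu_2=\lambda_2$. The interval $I=\,]-\infty,\min(h_2(\eta_2),c_1,c_2)[$ therefore contains $\eta_2$ and $0$.

\textit{Step 1: $\Sigma$ meets $I$.} At $N_j(y)$, the coefficients of $M_1$ and $M_2$ in $H$ have the same sign. By Lemma \ref{Pring} and (\ref{curve}), each of $G_1$, $G_2$ has a singular point on the negative axis of its variable.

Suppose that $\Sigma$ misses $I$. If $\mu_1\le\mu_2$, the inner points of $\cR_1$ with $v<0$ have $d<0$ and lie over $I$. Equation (\ref{curve}) then continues $G_2$ across the whole negative axis, a contradiction. If $\mu_1\ge\mu_2$, the same argument applies to $G_1$ and the inner points of $\cR_2$ with $u<0$, where $d>0$.

\textit{Step 2: singularities propagate to the left.} Let $y\in I$. We have $d\ne0$ at $N_j(y)$, where $s_1s_2<0$. If $d$ vanished at $(u,v)=P_1(g_1(y))$, that point would also lie on $\cR_2$. We would then have $y=v+a/u=c_2-b/v>c_2$, which is excluded. Likewise $d\neq0$ at $P_2(g_2(y))$.

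By (\ref{curve}), the function $\ell(N_j)$ is thus singular at $y$ if and only if $\ell(P_j)$ is singular at $g_j(y)$. As $\ell(N_1)$ and $\ell(N_2)$ determine $\ell$, we get
\begin{equation}
\Sigma\cap I\subset g_1^{-1}(\Sigma)\cup g_2^{-1}(\Sigma).
\label{propag}
\end{equation}
Cantor--Bendixson derivatives commute with finite unions of closed sets. Hence (\ref{propag}) also holds for each derivative $\Sigma^{(\alpha)}$, which is therefore unbounded below whenever it meets $I$.

\textit{Step 3: $\Sigma\cap I$ is uncountable.} Suppose not. Let $\alpha$ be the Cantor--Bendixson rank of $0$ in $\Sigma$, with $\alpha=0$ if $0\notin\Sigma$. Then $S=\Sigma^{(\alpha)}$ is unbounded below and misses some interval $]0,\xi[$.

By (\ref{pole}), for $y$ near $-\infty$, the third point of $\cR_1$ over $y$ is $\iota_1P_1(x)$ with $x\in\,]0,\xi[$. The singular set of $\ell$ evaluated at that point thus has empty $\alpha$-th derivative near $-\infty$. But that value of $\ell$ and any other one determine $\ell$. So on some half-line $I'=\,]-\infty,-R'[$, the singular sets of the four functions $\ell(P_j)$, $\ell(N_j)$ all have $S$ as their $\alpha$-th derivative. By Step 2, a point $y\in I'$ lies in $S$ if and only if $g_j(y)$ does.

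We now use a commutator, as in [\textbf{Nak94}]. The maps $h_1$, $h_2$ do not commute, since $h_2(h_1(0))$ is infinite and $h_1(h_2(0))$ is finite. Hence $\phi=h_1\circ h_2\circ g_1\circ g_2$ satisfies $0<|\phi(y)-y|=O(y^{-2})$ near $-\infty$. Let $y\in S\cap I'$. For large $m$, (\ref{dist}) gives $\phi(g_1^m(y))=g_1^m(y_m)$ with $y_m\neq y$ and $y_m\to y$, and the invariance of $S$ gives $y_m\in S$. So $S\cap I'$ is non-empty, locally compact and without isolated points. It is therefore uncountable, a contradiction.

Iterating (\ref{propag}) shows that $\Sigma$ is uncountable in every left half-line. Near $-\infty$, the function $\ell$ is determined by the values of $G_{3-j}$ at $P_j$ and $N_j$. The same conclusion thus holds for $G_1$ and $G_2$.
\end{proof}

Khovanskii [\textbf{Kho04}] proved that the multivalued analytic functions with at most countably many singular points form a class closed under the operations listed below. This gives the following limit on closed forms.

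\begin{corol}
If $\lambda_1\mu_1\neq\lambda_2\mu_2$, neither $G_1$ nor $G_2$ can be obtained from functions meromorphic in $\C$ by finitely many arithmetic operations, compositions, differentiations, integrations, and resolutions of algebraic or linear differential equations.
\end{corol}

\section{Natural boundary}
\label{NB}

In this section we assume that
\begin{itemize}
\item[\textbf{H.1}] $\mu_1\ge\mu_2$, \ $a<b$ \ and \ $4(a+b)\le(\lambda+\mu_2)^2$;
\item[\textbf{H.2}] $\displaystyle\frac{(\mu_1+\sigma_0)^2}{a}>1+\frac{b}{(\mu_2+\sigma_0)^2}$.
\end{itemize}
By (\ref{slope}), condition \textbf{H.2} says that $\iota_1P_*=P_1(p)$ for some $p>\eta_1'$.

We also assume that the parameters are \textit{generic}, in the following sense: either the four rates are algebraically independent over $\Q$, or $\mu_1=\mu_2$ and $\varrho_1$, $\varrho_2$ are algebraically independent over $\Q$.

Multiplying all rates by a constant is only a change of unit. If we arrange that $a/u_*+b/v_*=1$, we can write
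\begin{equation}
P_*=(\eps,\kappa\eps),\quad a=t\eps,\quad b=\kappa(1-t)\eps,\quad c_1=1+\eps,\quad c_2=1+\kappa\eps
\label{param}
\end{equation}
with $\kappa>0$. The rates are algebraic over $\Q(t,\eps,\kappa)$, and $\kappa=1$ when $\mu_1=\mu_2$. Genericity thus implies that $t$ and $\eps$ are algebraically independent over $\Q(\kappa)$. In particular,
\begin{equation}
b/v_*^2\neq1+a/u_*^2\qquad\text{and}\qquad e_1\ne e_2 .
\label{gen}
\end{equation}
For the second relation, note that $e_1-e_2$ is a rational function with expansion $(\kappa(1-t)-t)\eps+O(\eps^2)$.

We record two facts about the coefficients (\ref{coef}). First, $u_1\neq u_2$ on $\R$, because (\ref{slope}) and its analogue for $\cR_2$ are incompatible. Second, $d$ does not vanish at $\iota_jP_j(x)$ when $x\le\eta_j$, since there either $s_2<0<s_1$, or $u<0<v$ with $c_1\ge c_2$. Hence $A_{jk}$ and $B_j$ are continuous at every real $x$ for which $h_j(x)$ is finite and $\iota_jP_j(x)\notin\{O,P_*\}$.

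\subsection{The initial pole}

The pole below appears in [\textbf{Gui13b}]. We need to know that its residue is not zero.

\begin{lemma}
\label{Init}
$G_2$ has a simple pole at $v_*$. If $P_*$ is outer on $\cR_2$, then $G_1$ has at most a simple pole at $u_*$.
\end{lemma}

\begin{proof}
The exponent in (\ref{defM}) equals $-z(U_1+U_2)-(\mu_1+z)(U_2-U_1)$, so $\M$ is analytic for $\Re(x)>x_*$. As $P_*$ has positive coordinates, we have $x_*\ge\eta_j'$, and equality is excluded by \textbf{H.2} and (\ref{gen}). Thus $P_j$ is analytic at $x_*$ and $h_j(x_*)>x_*$. The point $\iota_jP_j(x_*)$ either has $d\neq0$, or equals $O$, where $G_{3-j}$ is analytic. In both cases $f_j$ is analytic at $x_*$, and hence so is $\M$. By (\ref{curve}), the two singularities in question are at most simple poles.

It remains to show that the expectation defining $G_2(v_*)$ is infinite. Consider a busy period of length $T$, started by a job of size $S$ in queue $\sharp2$. Let $Y(r)$ be the work arriving in $]0,r]$, minus $r$. The martingale $e^{-\sigma_0Y(r)}$ defines a new law, with expectation $\widetilde\E$, under which the two loads are $a/u_*^2$ and $b/v_*^2$. Their sum exceeds $\lambda_1/u_*+\lambda_2/v_*=1$, while $a/u_*^2<1$ by \textbf{H.2}. By regeneration,
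$$
G_2(v_*)\ \ge\ \lambda_2(1-\varrho)\,\widetilde\E\int_0^T\mathbf 1_{\{U_1(r)=0\}}\,\mathrm dr .
$$
Let $V(r)$ be the workload that queue $\sharp1$ would have if it were alone. Under the new law, $V(r)=o(r)$, the process $V$ spends an infinite time at $0$, and $Y(r)/r$ has a positive limit. With positive probability we thus have $S+Y(r)>2V(r)$ for all $r$. On that event, $U_1=V<U_2$ at all times and the integral is infinite.
\end{proof}

\subsection{Paths to the pole}

A \textit{path} from a real point $y$ is a sequence $y_0=y$, $y_i=h_{j_i}(y_{i-1})$, $1\le i\le m$, such that $\iota_{j_m}P_{j_m}(y_{m-1})=P_*$. All its terms are real, and $y_m=x_*$. Let $\cP$ be the set of points having a path, and $\cP_1$ the set of those having a path with $j_m=1$. Thus $\cP_1$ consists of $p$ and its iterated real preimages.

To compare paths, we need to travel along them in both directions. A \textit{chain} is a finite sequence $x_0=x_*,x_1,x_2,\dots$, together with indices $j_n$ and points $T_n\in\cR_{j_n}$ over $x_n$, where $T_0=P_*$. Each step is of one of two kinds:
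\begin{itemize}
\item in an \textit{ordinary} step, $\iota_{j_n}T_n$ lies over $x_{n+1}$. If $j_{n+1}=j_n$, we require $T_{n+1}\neq\iota_{j_n}T_n$;
\item in a \textit{marginal} step, allowed only for $n\ge2$, we set $x_{n+1}=v(T_n)+\mu_1$ if $j_n=1$, and $x_{n+1}=u(T_n)+\mu_2$ if $j_n=2$.
\end{itemize}
Marginal steps serve only for the transforms of $U_1$ and $U_2$. Call $x$ \textit{critical} if $x=0$, or if the line $u+v=x$ is tangent to one of the cubics or contains a point common to both. In particular, $x_*$, $\eta_j$ and $\eta_j'$ are critical.

\begin{lemma}[see Appendix \ref{AChain}]
\label{Chain}
In a chain, no $x_n$ with $n\ge1$ is critical.
\end{lemma}

A path read backwards is a chain, since it enters each term through an inner point and leaves through an outer one. So no point of $\cP$ is critical. Moreover, \textit{each point of $\cP$ has a unique path}. Otherwise we could follow one path backwards to the point where the two separate, and then follow the other forwards. This would be a chain returning to $x_*$.

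\subsection{Growth near the real axis}

Given positive constants $W_1$ and $k_0$, put $W_2(x)=k_0+|u_2(x)|$ and
$$
\Phi=\max(W_1|f_1|,W_2|f_2|),\qquad
\theta_j=W_j\left(\frac{|A_{j1}|}{W_1}+\frac{|A_{j2}|}{W_2\circ h_j}\right).
$$
Equation (\ref{rec}) gives
\begin{equation}
\Phi\le\max_{j=1,2}\big(\theta_j\,\Phi\circ h_j+W_j|B_j|\big).
\label{maxrec}
\end{equation}

\begin{lemma}[see Appendix \ref{AContr}]
\label{Contr}
We have $\eta_1<\eta_2$. The constants $W_1$, $k_0$ can be chosen so that the following holds for some $\theta<1$ and some open neighbourhood $\mathcal N$ of $[-\infty,\eta_1]$ in $\overline\HH$. The functions $\theta_j$ and $W_jB_j$ are bounded on $\mathcal N$, and $\theta_j(x)\le\theta$ whenever $h_j(x)\in\mathcal N$.
\end{lemma}

\begin{prop}
\label{Polar}
\textbf{a)} A real point outside $\cP$ is polar for neither $f_1$ nor $f_2$.

\textbf{b)} If $y\in\cP_1$ and its path starts with $h_j$, then $y$ is polar for $f_j$ and not for $f_{3-j}$.
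\end{prop}

\begin{proof}
\textbf{a)} First let $y>\eta_1$. By Lemma \ref{Cubics}.c, each $h_j(y)$ is non-real or at least $y+\delta$, for a fixed $\delta>0$. Hence $\cP'=\cP\,\cap\,]\eta_1,\infty[$ is finite. We claim that $\Phi(x)=O(1/\Im(x))$ near $y$, and that $\Phi$ is bounded near $y$ if $y\notin\cP'$. This is clear for large $y$, and follows in general by descending induction from the cases below:
\begin{itemize}
\item if $h_j(y)$ is not real, or if $\iota_jP_j(y)=O$, then $f_j$ is bounded near $y$;
\item if $\iota_jP_j(y)=P_*$, then $y\in\cP$. Lemma \ref{Init} gives $f_j(x)=O(1/\Im(x))$, since $\Im(v_1)$ and $\Im(u_2)$ exceed $\Im(x)$;
\item otherwise the coefficients of (\ref{rec}) are bounded near $y$, and we apply the claim at $h_j(y)$ together with $\Im h_j(x)\ge\Im(x)$.
\end{itemize}

Next, (\ref{curve}) at $P_j(x)$ gives $f_j(x)=O(1/x)$ in some right half-plane, so $\Phi$ is bounded there. Let $\mathcal E$ be the union of that half-plane and of $\HH\setminus\mathcal N$. By the claim and compactness, $\Phi(x)=O(1+1/\Im(x))$ on $\mathcal E$, and $\Phi$ is bounded on $\mathcal E$ outside any neighbourhood of $\cP'$.

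Now let $y\le\eta_1$ with $y\notin\cP$, and let $x\in\HH$ be close to $y$. We iterate (\ref{maxrec}) along a maximising index until the orbit enters $\mathcal E$. By Lemma \ref{Half} this happens, say at a point $x'$ after $m$ steps. Lemma \ref{Contr} gives
$$
\Phi(x)\le C\big(1+\theta^m\Phi(x')\big),
$$
with $C$ independent of $x$. Fix $m_0$. No image of $y$ lies in $\cP'$, and $h_1$, $h_2$ are continuous on $\overline\HH$. So $\Phi(x')$ stays bounded as $x\to y$ with $m\le m_0$. For $m>m_0$, we use $\Im(x')\ge\Im(x)$. Altogether, $\limsup_{x\to y}\Im(x)\Phi(x)=O(\theta^{m_0})$, and $m_0$ is arbitrary.

\textbf{b)} If $y'=h_{3-j}(y)$ is not real, then $f_{3-j}$ is bounded near $y$. If $y'$ is real, it prolongs the reversed path of $y$ into a chain, so it is not critical. It lies outside $\cP$ by uniqueness of paths. By \textbf{a)} and (\ref{rec}), $y$ is not polar for $f_{3-j}$.

For $f_j$, we use induction on the length of the path. The case $y=p$ is Lemma \ref{Init}. Otherwise, neither $y$ nor $h_j(y)$ is critical. So $h_j$ is conformal at $y$, the coefficients (\ref{coef}) are analytic there, and $A_{j1}$, $A_{j2}$ do not vanish. By induction, $y$ is polar for exactly one term on the right of (\ref{rec}), and hence for $f_j$.
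\end{proof}

\subsection{Density of the polar points}

The last step of the next proof is a covering argument, of the kind used for blenders [\textbf{Bon96}].

\begin{prop}
\label{Dense}
$\cP_1$ is dense in some half-line $]-\infty,q]$.
\end{prop}

\begin{proof}
\textit{Step 1: the preimages of $0$ are closely spaced.} By (\ref{hinf}), we have $g_j(y)=y-\delta_j+\delta_je_j/y+O(y^{-2})$. For $Y\to\infty$ and $m=O(Y)$, summation gives
$$
g_j^m(-Y)=-Y-m\delta_j-e_j\log(1+m\delta_j/Y)+o(1).
$$
Take $-Y=g_2^i(0)$ with $i$ large, and $m_j=\lfloor\Gamma Y/\delta_j\rfloor$ for a constant $\Gamma$. The distance between $g_1^{m_1}g_2^{m_2}(-Y)$ and $g_2^{m_2}g_1^{m_1}(-Y)$ then tends to
$$
|e_1-e_2|\,\log\frac{(1+\Gamma)^2}{1+2\Gamma}.
$$
By (\ref{gen}), we can fix $\Gamma$ so that this exceeds $\delta_1+2$.

We pass from one of these compositions to the other by exchanging adjacent factors. Each exchange moves the image of $-Y$ by $O(Y^{-2})$, because $g_1g_2(y)-g_2g_1(y)=O(y^{-2})$ and $g_j'\le1$. The intermediate images thus have gaps $O(Y^{-2})$ and span an interval of length more than $\delta_1+1$. Its right end $q$ satisfies $|q|=O(Y)$. The successive images of this interval under $g_1$ overlap, and so cover $]-\infty,q]$. Hence, for every $y\le q$, there is a composition $g$ with $0<y-g(0)=O(Y^{-2})$. By (\ref{dist}), this means that
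\begin{equation}
y\in g\big(\,]0,\xi]\,\big),\qquad\text{where }\xi=CY^{-2}
\label{cover}
\end{equation}
and $C$ depends on neither $y$ nor $Y$. In view of (\ref{pole}), we can now fix $Y$ so large that $h_1$ maps $]0,\xi]$ into $]-\infty,q]$, with $h_1'\ge2$ there.

\textit{Step 2: expansion.} The set $\cP_1$ contains the points $g_1^m(p)$, which tend to $-\infty$. By (\ref{pole}), it therefore accumulates at $0$ from the right. Suppose that an interval $J=\,]y',y]$ with $y\le q$ misses $\cP_1$, and take $g$ as in (\ref{cover}). Since $\cP_1$ accumulates at $g(0)$ from the right, we have $y'>g(0)$. So $J=g(J')$, where $J'\subset\,]0,\xi]$ misses $\cP_1$, and $|J|\le|J'|\le\xi$. Then $h_1(J')$ is an interval of the same kind as $J$, and at least twice as long. Repeating this contradicts the bound $|J|\le\xi$.
\end{proof}

\subsection{Main result}

\begin{theorem}
\label{Main}
Assume that $\varrho<1$, that \textbf{H.1} and \textbf{H.2} hold, and that the parameters are generic. Then there is $R>0$ such that each of the functions
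$$
\E(e^{-sU_1}),\quad\E(e^{-sU_2}),\quad G_1,\quad G_2,\quad M_1,\quad M_2
$$
has a dense set of polar points in $]-\infty,-R]$. This half-line is therefore a natural boundary for each of them.
\end{theorem}

\begin{proof}
We have $axM_1=\ell_x(0)$ and $bxM_2=-\ell_x(x)$. Near a non-critical point, interpolation expresses each of these as an affine combination of $f_1$ and $f_2$, in which both have non-zero coefficients. By Proposition \ref{Polar}.b, every point of $\cP_1$ is polar for $M_1$ and $M_2$.

Let $y\in\cP_1$ be negative, and let $u$ be the first coordinate of $N_2(y)$. The path of $g_2(y)$ starts with $h_2$, so $G_1$ is polar at $u=u_2(g_2(y))$. By Proposition \ref{Dense}, such points $u$ are dense in a half-line.

For $s_2=0$, formula (\ref{joint}) expresses $\E(e^{-s_1U_1})$ as the sum of $uG_1(u)/\lambda_1$ and of an affine combination of $M_1(u+\mu_2)$ and $M_2(u+\mu_2)$, with rational coefficients. As $y\ne p$, the reversed path of $y$ has at least two steps. We may thus prolong it by a marginal step from $N_2(y)$, which leads to $u+\mu_2$. By Lemma \ref{Chain}, this point is not critical. Nor is it in $\cP$, since its path would bring the chain back to $x_*$. It is therefore not polar for $M_1$ or $M_2$. Apart from the finitely many poles of the coefficients, these polar points of $G_1$ are thus polar for $\E(e^{-s_1U_1})$.

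The same argument with $N_1(y)$ applies to $G_2$ and $\E(e^{-s_2U_2})$.
\end{proof}

\begin{corol}
The conclusion of Theorem \ref{Main} holds for generic parameters in each of the following cases:
\begin{itemize}
\item[\textbf{a)}] $\mu_1=\mu_2$ and $(1+\sqrt5)/4\le\varrho<1$;
\item[\textbf{b)}] $\mu_1\ge\mu_2>\lambda_2$, and $\lambda_1$ is below a positive threshold depending on the other three rates.
\end{itemize}
\end{corol}

\begin{proof}
\textbf{a)} Number the queues so that $\varrho_1<\varrho_2$, and take $\mu_1=\mu_2=1$. Then \textbf{H.1} reduces to $4\varrho\le(1+\varrho)^2$. Since $u_*=v_*=\varrho$, condition \textbf{H.2} reads $\varrho_1\varrho^2+\varrho_1\varrho_2<\varrho^4$. The left side is less than $\varrho^3/2+\varrho^2/4$, which is at most $\varrho^4$ in the stated range.

\textbf{b)} As $\lambda_1\to0$, we have $a\to0$ and $\sigma_0\to\lambda_2-\mu_2$, while $4b<(\lambda_2+\mu_2)^2$. Both conditions follow.
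\end{proof}

For instance, the rates $\mu_1=\mu_2=1$, $\lambda_1=e^{-\sqrt2}$, $\lambda_2=e^{-1/2}$ give $\varrho\approx0.85$. They are generic by the Lindemann--Weierstrass theorem.

\section{Conclusion}

The symmetric case of [\textbf{Gui13a}], where $\M$ has isolated real singularities, is not representative of the SQF policy. That behaviour persists exactly on the hypersurface $\lambda_1\mu_1=\lambda_2\mu_2$. For equal mean job sizes and load at least $(1+\sqrt5)/4$, an arbitrarily small generic asymmetry makes a whole half-line impassable. The continuation begun in [\textbf{Gui13b}] then cannot be carried across it, even on a Riemann surface.

We have not proved that there is a natural boundary whenever $\lambda_1\mu_1\neq\lambda_2\mu_2$. Without \textbf{H.2}, the singularities that propagate may be square-root branch points, which Proposition \ref{Polar} does not detect. For non-generic parameters, distinct paths may meet and their contributions may cancel. In those cases, and outside \textbf{H.1}, we obtain only Theorem \ref{Dicho}.

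\section{Appendix}

\subsection{Proof of Lemma \ref{Pring}}
\label{APring}

For small $r>0$, write $M_j(x_c+r-\zeta)=\sum_nm_{j,n}\zeta^n$. The coefficients are non-negative, and the series with coefficients $m_n=m_{1,n}+m_{2,n}$ has radius of convergence $r$. There are constants $c,C>0$, independent of $r$, such that the expansion of $p_j(x_c+r-\zeta)$ has constant term at least $2c$ and $i$-th coefficient bounded by $C^i$ for $i\ge1$.

Let $r<r'<2r$. The sequence $m_nr'^n$ is unbounded, so for infinitely many $n$ it exceeds all its earlier values. For such $n$ and $r$ small, the $n$-th coefficient of $p_1M_1+p_2M_2$ is at least
$$
m_n\Big(2c-\sum_{i\ge1}(Cr')^i\Big)\ge c\,m_n .
$$
The radius of convergence of $p_1M_1+p_2M_2$ is thus at most $r'$, and hence at most $r$. The only point of the circle $|\zeta|=r$ which can be singular is $x=x_c$. \qed

\subsection{Proof of Lemma \ref{Chain}}
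\label{AChain}

We show that every chain is Galois conjugate to a model chain, which moves by about $1$ at each step. Ramification is used to control a tower of extensions, as in the Galois theory of iterates [\textbf{Odo85}].

We use only (\ref{param}) and genericity. Exchanging the queues replaces $(t,\eps,\kappa)$ by $(1-t,\kappa\eps,1/\kappa)$. We may thus assume $j_0=1$, so that $x_1=t+\kappa\eps$.

If $j_n=1$, let $w_n=u(T_n)$ and $(\alpha,\beta,c)=(a,b,c_1)$. If $j_n=2$, let $w_n=v(T_n)$ and $(\alpha,\beta,c)=(b,a,c_2)$. Then $w_n$ is a root of
$$
q_n(w)=w(w-x_n)(w-c)-\alpha(x_n-w)-\beta w .
$$
According as the step is ordinary or marginal,
\begin{equation}
x_{n+1}=x_n+c-2w_n-\frac{\beta}{x_n-w_n}\qquad\text{or}\qquad x_{n+1}=x_n-w_n+\mu_{j_n}.
\label{step}
\end{equation}
If the preceding step is ordinary and $j_n=j_{n-1}$, the root $\alpha/w_{n-1}$ is forbidden. We then let $\tilde q_n$ be the remaining quadratic factor of $q_n$. Otherwise, let $\tilde q_n=q_n$. Put $k_n=\Q(\kappa,t,\eps,\sigma_0,w_1,\dots,w_{n-1})$.

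\textbf{I. The model chain.} Let $N$ be the length of the chain. We replace $\eps$ by a small positive number transcendental over $\Q(\kappa)$, and $t$ by a complex variable with $|t|<N+1$. Since $O\in\cR_1$, the number $\sigma=-\sigma_0$ satisfies
$$
(\sigma+\eps)(\sigma+\kappa\eps)=\sigma+\eps(1-t+\kappa t).
$$
If $\kappa=1$, then $\sigma=1-\eps$. Otherwise this quadratic is irreducible, as its discriminant
\begin{equation}
(1+(1-\kappa)\eps)^2-4(1-\kappa)\eps t
\label{discs}
\end{equation}
has degree one in $t$. We then send $\sigma$ to the root $1+O(\eps)$. In both cases, $k_1$ is embedded in the meromorphic functions of $t$, with $\mu_j=1+O(\eps)$.

If $x_n$ is bounded and $|x_n|\ge\eps^{2/3}/2$, Rouch\'e's theorem shows that $q_n$ has exactly one root of size $O(\eps)$. We call it the \textit{small root}. The model chain has the same indices and kinds of steps as the given chain, and always takes the small root. By induction from (\ref{step}), its terms $x_1,\dots,x_n$ and $w_1,\dots,w_{n-1}$ are analytic in
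$$
\Omega_n=\{\,|t|<N+1,\ \ |t+m|>\eps^{2/3}\text{ for }0\le m\le n-2\,\},
$$
where they satisfy
\begin{equation}
x_n=t+n-1+O(\eps^{1/3}).
\label{model}
\end{equation}
Indeed, at most one earlier term is close to $0$. Up to that term the error is $O(\eps)$, and the step leaving it adds $O(\eps^{1/3})$. The forbidden root is $t$ for $n=1$ and is close to $1$ for $n\ge2$. So the small root is always a root of $\tilde q_n$.

We prove by induction that $k_n$ embeds in the meromorphic functions on $\Omega_n$, with the chain sent to the model. It suffices to show at each stage that $\tilde q_n$ has no root in $k_n$. It is then irreducible, and $w_n$ can be sent to the small root.

\textbf{II. The case $n=1$.} Here we treat $t$ and $\eps$ as indeterminates. If $j_1=1$, then $\tilde q_1=w^2-(1+\eps+\kappa\eps)w+\eps(t+\kappa\eps)$. Its discriminant has degree one in $t$ and has no zero in common with (\ref{discs}). So it is not a square in $k_1$.

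If $j_1=2$, it is enough to show that the cubic $q_1$ has no root in $\C[t,\eps]$, since an irreducible cubic remains so in a quadratic extension. Such a root divides $bx_1=\kappa\eps(1-t)(t+\kappa\eps)$. At $t=1$ the roots are $0$ and $1+\kappa\eps\pm\sqrt\eps$, so it is a multiple of $1-t$. At $\eps=0$ the roots are $0$, $t$ and $1$, so it is also a multiple of $\eps$. At $t=0$ the roots are $1$ and $\kappa\eps$, which leaves only $w=b$. But $q_1(b)=ab(\kappa(x_1-b)-1)\neq0$.

\textbf{III. The case $n\ge2$.} A root $w\in k_n$ of $\tilde q_n$ becomes an analytic function on $\Omega_n$. Remove from $\Omega_n$ the discs $|t+m|\le1/4$, $0\le m\le n-1$. On the connected set which remains, the roots of $q_n$ are close to $0$, $x_n$ and $1$, and $w$ is the same one of them throughout. Let $\Delta$ be the discriminant of $q_n$. On a domain where $q_n$ has two distinct analytic roots, $\Delta$ is a square, so it has no simple zero.

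\textit{Case A: $w$ is the root near $0$ or the root near $x_n$.} In the disc $|t+n-1|<1/3$, the root near $1$ is a second analytic root. As a polynomial in $(x_n,\alpha,\beta)$, the discriminant vanishes to second order at the origin. For $c=1$, its quadratic part is
$$
x_n^2-2(\alpha+\beta)x_n+(\alpha-\beta)^2,
$$
which has two simple zeros in $x_n$ when $\alpha\beta\neq0$. Put $t=1-n+\eps\tau$ and let $\eps\to0$. Then $x_n/\eps$ tends to $\tau$ plus a constant, while $a/\eps\to1-n\neq0$ and $b/\eps\to\kappa n\ne0$. By Hurwitz's theorem, $\Delta$ has a simple zero in the disc, a contradiction. This settles the case where $\tilde q_n$ is quadratic.

\textit{Case B: $\tilde q_n$ is cubic and $w$ is the root near $1$.} In the annulus $\eps^{2/3}<|t+n-2|<1/3$, the small root is a second analytic root. We have
$$
\Delta|_{\beta=0}=(x_n^2-cx_n+\alpha)^2(c^2-4\alpha),\qquad
\Delta|_{\alpha=0}=(cx_n-\beta)^2\big((x_n-c)^2+4\beta\big).
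$$
By Weierstrass preparation near $x_n=1$, the discriminant is thus a unit times $(x_n-r_1)^2+4\beta r_2$. Here $r_1$, $r_2$ are analytic in $(c,\alpha,\beta)$ and equal to $1+O(\eps)$.

Put $t=2-n+\sqrt\eps\,\tau$ with $\tau\neq0$. By (\ref{step}), as $\eps\to0$,
$$
(x_n-r_1)/\sqrt\eps\to\tau-A/\tau,\qquad\beta r_2/\eps\to B,
$$
where $B$ is one of the distinct numbers $2-n$ and $\kappa(n-1)$. If the preceding step is ordinary, the index has changed and $A$ is the other number. If it is marginal, then $n\ge3$ and $A=0$. In both cases $A\neq B$, so $\tau-A/\tau-2i\sqrt B$ has a simple zero $\tau_0\neq0$. Near $\tau_0$, the function $\beta r_2$ does not vanish. By Hurwitz's theorem, $x_n-r_1-2i\sqrt{\beta r_2}$ has a simple zero there, at which $x_n-r_1+2i\sqrt{\beta r_2}\neq0$. So $\Delta$ has a simple zero in the annulus, again a contradiction.

\textbf{IV. End of the proof.} The critical values are zeros of the product of $x$, of the discriminants of the two cubics over $x$, and of $uvK_1$ evaluated at the point over $x$ where $d=0$. This product is a polynomial in $x$, $t$, $\eps$ over $\Q(\kappa)$. At $\eps=0$, it is a non-zero polynomial in $x$ alone, with zeros $0$, $1$ and $2$. By (\ref{model}) at $t=1/2$, it does not vanish identically on the model $x_n$. It therefore does not vanish at the original $x_n$. \qed

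\subsection{Proof of Lemma \ref{Contr}}
\label{AContr}

Choose the unit so that $c_2=2$. Then \textbf{H.1} gives $c_1\ge2$, $a<b$ and $a+b\le1$. Put $s=\sqrt{ab}$, so that $a<s\le1/2$. We take $W_1=s$ and $k_0=c_1+1/2$.

\textbf{I. Position of the roots.} Let $y\le\min(\eta_1,\eta_2)$. On the line $u+v=y$, write
$$
uvK_1=-(u-u_1)(u-n_1)(u-m_1),\qquad uvK_2=(u-u_2)(u-n_2)(u-m_2).
$$
Here $u_j$ and $n_j$ are the first coordinates of $P_j(y)$ and $N_j(y)$, and $m_j$ is the third root. We know that $n_2<u_2<0<n_1$, and that $u_1$ has the sign of $-y$. Both cubics have constant term $ay$. So $m_2$ has the sign of $-y$, and $m_1<0$; at $y=0$, the latter follows from $m_1n_1=a-b$.

At a negative root $u$ of the first cubic, $b/v=c_1-u-a/u>2$. Hence $0<v<b/2$, which gives $u>n_2$ and $K_2=d>0$. Such a root therefore lies strictly between $u_2$ and $m_2$. In particular $u_2\ne m_2$. As $u_2$ is a double root at $y=\eta_2$, we conclude that $\eta_1<\eta_2$. By continuity from $y<0$,
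$$
n_2<u_2<m_1<m_2\qquad\text{for all }y\le\eta_1 .
$$

For $y>0$, we have $u_1<m_2<0$, and (\ref{slope}) gives $|u_1|\le v_1\sqrt{a/b}<s/2$. For $y<0$, the two kernel equations give $0<u_1<1-\sqrt{1-a}<0.6a$ and $0<m_2<a/2$. In all cases,
\begin{equation}
|u_1|,\ |m_2|,\ |u_1-m_2|\ \le\ 0.6s\ \le\ 0.3 .
\label{b1}
\end{equation}

Next, $n_1+a/n_1=c_1+b/(n_1-y)$, where $a/n_1<0.6a$ as above and $y<b/2<1/2$. It follows that
\begin{equation}
c_1-0.3<n_1<k_0,\qquad k_0/n_1<1.5 .
\label{b2}
\end{equation}

Finally, put $D=m_1-n_2$. We have $y-n_2>1+\sqrt{1-b}$ and $y-m_1<b/2$. With $r=\sqrt a$ and $b\le1-r^2$, this gives
\begin{equation}
D>\tfrac12(1+r)^2\ge2.5\,r\sqrt{1-r^2}\ge2.5s .
\label{b3}
\end{equation}
The middle step uses the arithmetic-geometric mean inequality $(1+r)^3\ge27r^2(1-r)$.

\textbf{II. Real estimates.} Let $h_j(x)=y\le\eta_1$. The first coordinate of the outer point $\iota_jP_j(x)$ is $n_2$ if $j=2$, and $n_1$ or $m_1$ if $j=1$. In each case, we evaluate (\ref{coef}) by means of $\omega=uvK_2-uvK_1$ and the factorisations above.

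\textit{At $n_2$.} With $\vartheta=(u_2-n_2)/D\in\,]0,1[$, we find
$$
A_{21}=\vartheta\,\frac{u_1-m_2}{n_1-n_2},\qquad A_{22}=(1-\vartheta)\frac{n_1-u_2}{n_1-n_2}.
$$
Here $W_2(x)=k_0-n_2$ and $W_2(y)=k_0-u_2$. By (\ref{b2}), the ratio $(k_0-u)/(n_1-u)$ is increasing and less than $1.5$ for $u<0$. Together with (\ref{b1}), this gives $\theta_2\le0.9\vartheta+1-\vartheta<1$.

\textit{At $n_1$.} We find
$$
A_{11}=\frac{u_1-n_2}{n_1-n_2}\cdot\frac{u_1-m_2}{n_1-m_2},\qquad
A_{12}=\frac{m_1-u_2}{n_1-n_2}\cdot\frac{n_1-u_1}{n_1-m_2}.
$$
The first factors lie in $]0,1[$, and $n_1-m_2>1.4$. Since $s/k_0\le1/5$, we get $\theta_1\le\frac3{14}+\frac15\cdot\frac{17}{14}<\frac12$.

\textit{At $m_1$.} In this case $m_1<-\sqrt a<u_1$, so that $\tau=(m_2-u_1)/(m_2-m_1)<1$. We find
$$
A_{11}=\tau\,\frac{u_1-n_2}{D},\qquad A_{12}=(1-\tau)\frac{n_1-u_2}{D}.
$$
Now $u_1-n_2=D+(u_1-m_1)$ and $|\tau|(u_1-m_1)=(1-\tau)|u_1-m_2|$. By (\ref{b1})--(\ref{b3}),
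$$
\theta_1\le|\tau|+(1-\tau)\frac{0.6s+s}{D}\le|\tau|+0.64(1-\tau).
$$
This is less than $1$ if $\tau\ge0$. If $\tau<0$, then $0<m_2<u_1<0.6a$. Inequality (\ref{slope}) at $P_1(x)=(a/m_1,v)$ gives $|m_1|\ge s/v>2s/b$. Hence $|\tau|<u_1/|m_1|<0.3s\le0.15$, and $\theta_1<0.9$.

As $y\to-\infty$, the ratio $\vartheta$ has a positive limit and $\tau\to0$. The three bounds therefore stay away from $1$, uniformly in $y$.

\textbf{III. Extension to a neighbourhood.} The coefficients (\ref{coef}) are continuous on $]-\infty,\eta_1]$, except possibly at $x=0$ for $j=1$. At that point and at $x=\infty$ they are meromorphic, as are the relevant functions $u_2$ and $u_2\circ h_j$. So $\theta_j$ has limits at these two points, and they are less than $1$ by Part II.

At the same two points, $y=h_j(x)\to\infty$ and the numerator of $B_j$ is $O(y)$. Its denominator has exact order $y^2$ at $n_1$ and $n_2$, and exact order $y$ at $m_1$. Hence $W_jB_j$ is bounded there.

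Thus $\theta_j$ and $W_jB_j$ are bounded near $[-\infty,\eta_1]$. Moreover, $\theta_j$ is continuous and less than $1$ at each point of the compact set $h_j^{-1}([-\infty,\eta_1])$. As $h_j$ is continuous on the compact space $\overline\HH$, any small enough neighbourhood $\mathcal N$ has the required properties. \qed

\section{References}

\textbf{[Ada22]} I.~Adan, O.~Boxma, J.~Resing, \textit{Functional equations with multiple recursive terms}, Queueing Systems 102, 2022

\textbf{[Bia97]} P.~Biane, \textit{On the free convolution with a semi-circular distribution}, Indiana Univ. Math. J. 46, 1997

\textbf{[Bon96]} C.~Bonatti, L.~J.~D\'{\i}az, \textit{Persistent nonhyperbolic transitive diffeomorphisms}, Ann. of Math. 143, 1996

\textbf{[Coh98]} J.~W.~Cohen, \textit{Analysis of the asymmetrical shortest two-server queueing model}, J. Appl. Math. Stochastic Anal. 11, 1998

\textbf{[Fra26]} S.~Franceschi, \textit{How to study reflected Brownian motion in a quadrant via kernel functional equations? A short survey}, arXiv:2606.06187, 2026

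\textbf{[Gui13a]} F.~Guillemin, A.~Simonian, \textit{Stationary analysis of the Shortest Queue First service policy}, arXiv:1305.3490, 2013

\textbf{[Gui13b]} F.~Guillemin, A.~Simonian, \textit{Stationary analysis of the ``Shortest Queue First'' service policy: the asymmetric case}, arXiv:1305.3496, 2013

\textbf{[Kho04]} A.~G.~Khovanskii, \textit{On solvability and unsolvability of equations in explicit form}, Russian Math. Surveys 59, 661--736, 2004

\textbf{[Kin61]} J.~F.~C.~Kingman, \textit{Two similar queues in parallel}, Ann. Math. Statist. 32, 1961

\textbf{[Kur12]} I.~Kurkova, K.~Raschel, \textit{On the functions counting walks with small steps in the quarter plane}, Publ. Math. IH\'ES 116, 2012

\textbf{[Mis09]} M.~Mishna, A.~Rechnitzer, \textit{Two non-holonomic lattice walks in the quarter plane}, Theoret. Comput. Sci. 410, 2009

\textbf{[Nak94]} I.~Nakai, \textit{Separatrices for non solvable dynamics on $\C,0$}, Ann. Inst. Fourier 44, 1994

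\textbf{[Odo85]} R.~W.~K.~Odoni, \textit{The Galois theory of iterates and composites of polynomials}, Proc. London Math. Soc. 51, 1985

\end{document}
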